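# Stabilizing Lockdowns with Capped or Tiered Costs on Travel Networks: Vertex-Cover Hardness and a (4+ε)-Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Liu and Olshevsky showed how to compute the cheapest fixed lockdown that meets an eigenvalue bound on epidemic growth, when keeping a fraction $z$ of a location's activity has cost proportional to $1/z-1$. We ask how far this extends to other costs. For the capped cost that they also propose, we show that there is no polynomial-time approximation scheme for any fixed cap unless P = NP, even under their high-spread assumption. When the cap is part of the input, the problem is as hard to approximate as vertex cover, so every factor below 2 is NP-hard under the Unique Games Conjecture.

Our main result is that this lower bound cannot be raised above 4. In their travel model, we give a polynomial-time $(4+\varepsilon)$-approximation that meets the eigenvalue bound exactly. It covers capped costs, and also any finite menu of levels at each location with arbitrary nonnegative costs that add over locations. As a special case we obtain a $(4+\varepsilon)$-approximation for the cheapest set of nodes whose removal brings the spectral radius of an undirected graph down to a threshold. The best earlier worst-case guarantees known to us are logarithmic and overshoot the threshold.

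## 1. Introduction

The restrictions imposed during the COVID-19 pandemic were rarely adjustable by small amounts. A school was open or closed, and a region was placed in one of a few tiers. The economic damage need not be smooth either. A mild order may carry a fixed cost, and a business that has shut loses little more when the rules tighten.

We consider the *optimal stabilizing lockdown* problem of Ma, Liu and Olshevsky [1]. It asks for the cheapest fixed, non-uniform lockdown satisfying an eigenvalue condition that makes infections decay at a given rate. Their polynomial-time algorithms are for one convex cost. They also propose a cost that saturates at a cap, which their supplement treats as a convex problem. The capped cost is not convex, and it is not clear which guarantees survive.

Here we show that exact optimization does not survive unless P = NP, while a constant-factor guarantee does. In the travel model of [1], with capped costs or arbitrary finite menus of levels, we achieve the factor $4+\varepsilon$. Under the Unique Games Conjecture, every factor below 2 is NP-hard when the caps or menus are part of the input. Our factor does not depend on the network, the populations, the disease or the costs.

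The guarantee relies on a feature of the travel model: infection passes between people visiting the same place, so the underlying matrix can be made symmetric. The matrix-balancing algorithm of [1] does not need this feature. With capped costs it becomes essential. Without it, every constant factor is NP-hard under the same conjecture.

## 2. Results

**The travel model.** We use the model of [1], which follows [2]. There are $n$ locations. Location $i$ has population $N_i>0$ and susceptible fraction $s_i>0$, and its residents travel to location $l$ at rate $\tau_{il}\ge 0$. The traffic at $l$ is $m_l=\sum_iN_i\tau_{il}$, assumed positive. Set

$$C=\tau,\qquad B^\top=\operatorname{diag}(m)^{-1}\tau^\top\operatorname{diag}(N).\tag{1}$$

All input numbers are rational.

**Lockdown model.** A lockdown is a vector $z\in[0,1]^n$, where $z_l=1$ means no restriction and $z_l=0$ means closure. Infection then flows according to $A_z=C\operatorname{diag}(z)B^\top$. We call $z$ *stabilizing* if

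$$\rho\big(\sigma\operatorname{diag}(s)A_z\big)\le 1,\tag{2}$$

where $\rho$ is the spectral radius. This is the form to which [1] reduces its eigenvalue condition.

The constant $\sigma>0$ depends only on the disease and on the required decay rate $\alpha$. For the SIS model with transmission rate $\beta$ and recovery rate $\gamma>\alpha$, one takes $s=\mathbf 1$ and $\sigma=\beta/(\gamma-\alpha)$. For the COVID-19 model, $\sigma$ is the constant called $b_1$ in [1]. When $\alpha=0$, the *high-spread assumption* of [1] says that every diagonal entry of $\sigma B^\top\operatorname{diag}(s)C$ is at least 1.

**Lockdown cost.** We study two kinds of cost. The *capped cost* of [1] is

$$\sum_{l=1}^n c_l\big(\min\{1/z_l,K_l\}-1\big),\qquad c_l>0,\quad K_l>1,\tag{3}$$

with $1/0=\infty$. The experiments in [1] use the common caps $K=10$, $20$ and $100$.

Under a *menu cost*, each location has an explicit finite list of permitted values of $z_l$, each with an arbitrary nonnegative price, and the prices are summed. We assume that some permitted lockdown is stabilizing. Menus describe open-or-closed decisions, prescribed tiers and fixed charges.

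### 2.1. Analytical Results

Our lower bounds concern the capped cost and hold under the high-spread assumption (Theorem 1 in SI Sec. 3). This is the regime in which [1] reduces the uncapped problem to matrix balancing.

For every fixed cap, it is NP-hard to approximate the optimum within $1+\varepsilon_0$, for an absolute constant $\varepsilon_0>0$. When the cap is part of the input, the problem is as hard to approximate as vertex cover. Every factor below $\sqrt2$ is therefore NP-hard [4], and so is every factor below 2 under the Unique Games Conjecture [5]. A recent preprint [6] reports the factor-2 hardness of vertex cover without that conjecture. If $B$ and $C$ may be arbitrary nonnegative matrices, the problem is as hard to approximate as directed feedback vertex set.

**Main theoretical contribution.** In the travel model (1), for capped or menu costs, a deterministic algorithm finds a lockdown that satisfies (2) and costs at most $4+\varepsilon$ times the optimum. Its running time is polynomial in the input length and $1/\varepsilon$ (Theorem 2 in SI Sec. 3).

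The algorithm works with a probability distribution over each location's menu. It multiplies the probabilities of the stricter levels by $4+\varepsilon$. It then searches, by a monotone iteration, for an intermediate lockdown that these boosted distributions can imitate. If the search succeeds, we round one location at a time without losing stability. If it fails, we obtain a linear inequality that every stabilizing lockdown satisfies and the distributions violate. The ellipsoid method combines the two outcomes.

For caps of at least 10, which include those used in [1], a simple convex relaxation already loses a factor of at most $18/13$ (SI Sec. 4).

### 2.2. Application to Node Removal

The algorithm applies to every symmetric matrix with nonpositive off-diagonal entries. Take an undirected graph with nonnegative edge weights, nonnegative node costs and a threshold $T\ge0$. We obtain $(4+\varepsilon)$-approximations for two problems (Corollary 9):

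- Remove the cheapest set of nodes so that the adjacency matrix has spectral radius at most $T$. This is the usual spectral model of vaccination [3].
- Ground the cheapest set of nodes so that the grounded Laplacian has smallest eigenvalue at least $T$. This is the leader selection problem [12].

In both cases the threshold is met exactly.

## 3. Discussion

The exact algorithms of [1] cannot be extended to their capped cost unless P = NP. This does not affect their main theorem, and it does not show that the capped solutions they computed for New York State are suboptimal. In their travel model, convexity can be dropped at the price of a factor $4+\varepsilon$.

We have not determined the exact approximation threshold, and a gap between 2 and 4 remains. Our algorithm also uses the ellipsoid method, so it is far from the nearly linear running time of [1]. Closing the gap and finding a fast implementation are natural next steps.

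---

# Supplementary Information

## 1. Related Work

The exact methods closest to ours rely on convexity. Birge, Candogan and Feng [2] use semidefinite programming for costs linear in $z$. Preciado et al. [9] use geometric programming for costs that are convex on a logarithmic scale. Ma, Liu and Olshevsky [1] use matrix balancing and covering semidefinite programs.

Reducing the spectral radius by removals is known to be NP-hard [10, 11]. The idea of reducing from vertex cover appears in [11]. Our lower bounds are short reductions in the same spirit. They must also fit the travel model and account for partial lockdowns.

The closest algorithmic work is by Saha et al. [3], who study edge and node removal. Their approximation factors are $O(\log^2 n)$ and $O(\log n)$, and the spectral radius may exceed the threshold by a factor $1+\varepsilon$. Clark et al. [12] give a greedy algorithm with an instance-dependent bound for deleting rows and columns of a symmetric matrix. We know of no earlier constant-factor algorithm for either problem of Section 2.2. We do not treat edge removal.

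### 1.1. Our Approach vs Convex Relaxation

Replacing each cost by its convex envelope can lose an unbounded factor. Take one location at which (2) reads $(1+\theta)z\le1$, and let the menu be $z=1$ at price 0 or $z=0$ at price 1. The optimum is 1, while the relaxation pays $\theta/(1+\theta)$. Accordingly, the spectral rounding of Lau and Zhou [13] has an additive error proportional to the dimension times the largest cost. We use a stronger relaxation.

Several ingredients come from elsewhere.

- Fixing the heavily used levels, adding inequalities for the remaining problem, and either rounding or cutting is the knapsack-cover scheme of Carr et al. [14].
- Tracking an inverse matrix through rank-one updates is the barrier method of Batson, Spielman and Srivastava [15].
- For open-or-closed menus, our rounding step is a truncated form of the sequential sampling of a determinantal process, such as the roots of a random forest [16].
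- The zero-mean condition in Lemma 7 is that of the coherent potential approximation [17]. The iteration in Lemma 8 resembles the computation of Lewis weights [18].
- Inequality (7) is a form of the classical subadditivity of capacity.

The main new ingredients are the inequalities of Lemma 6 and the fact that one of them is violated whenever the iteration fails.

## 2. Mathematical Background

A *Z-matrix* is a symmetric matrix whose off-diagonal entries are nonpositive. We write $M\succeq0$ for positive semidefinite and $M\succ0$ for positive definite. Vector inequalities are entrywise, and $e_l$ is the $l$-th basis vector.

### 2.1. Linear Algebra

**(F1)** The inverse of a positive definite Z-matrix is entrywise nonnegative [19, Chapter 6].

**(F2)** Let $M\succ0$ and $G=M^{-1}$. Then $M+te_le_l^\top\succ0$ if and only if $1+tG_{ll}>0$. In that case the Sherman–Morrison formula gives its inverse as

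$$G-\frac{t}{1+tG_{ll}}\,Ge_le_l^\top G .$$

**(F3)** Let $D$ and $\Lambda$ be positive integers. Let $M$ be symmetric, of order at most $n$, with $DM$ integral and $\|M\|\le\Lambda$. Then every nonzero eigenvalue of $M$ has modulus at least $(D\Lambda)^{-n}$. This holds because the product of the nonzero eigenvalues of $DM$ is a nonzero integer.

### 2.2. Complexity

**(F4)** Let $Y\subseteq\mathbb R^d$ be defined by rational inequalities, each of encoding length at most $\varphi$. Suppose an oracle, given a point, either confirms that it lies in $Y$ or returns one of these inequalities that it violates. Then the ellipsoid method finds a point of $Y$, or determines that $Y$ is empty, with a number of steps and oracle calls polynomial in $d$ and $\varphi$ [20, Theorem 6.4.1].

**(F5)** There is $\varepsilon_1\in(0,1)$ such that it is NP-hard to find, in a cubic graph, an independent set of at least $1-\varepsilon_1$ times the maximum size [8].

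**(F6)** Under the Unique Games Conjecture, minimum directed feedback vertex set is NP-hard to approximate within any constant [7].

## 3. Analytical Calculations

We first state the two theorems. We then put the stabilizing condition in symmetric form, prove the lower bounds, and develop the algorithm through a sequence of lemmas. A $\theta$-approximation always means a polynomial-time algorithm.

**Theorem 1.** *Consider the capped cost (3) with a common cap $K$. The following hold even when $A_{\mathbf 1}$ is strongly connected, $s=\mathbf 1$, and the high-spread assumption is satisfied.*

1. *There is an absolute constant $\varepsilon_0>0$ such that, for every fixed rational $K>1$, it is NP-hard to approximate the optimal stabilizing lockdown in the travel model (1) within $1+\varepsilon_0$.*
2. *If $K$ is part of the input, a $\theta$-approximation in the travel model gives a $\theta'$-approximation for minimum vertex cover, for every $\theta'>\theta$.*
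3. *For every fixed rational $K>1$, a $\theta$-approximation for arbitrary nonnegative $B$ and $C$ gives a $\theta$-approximation for minimum directed feedback vertex set. Hence, by (F6), every constant factor is NP-hard in that setting under the Unique Games Conjecture.*

**Theorem 2.** *In the travel model (1), with capped costs or menu costs, a deterministic algorithm finds a stabilizing lockdown of cost at most $4+\varepsilon$ times the optimum. It runs in time polynomial in the input length and $1/\varepsilon$.*

### 3.1. A Symmetric Form of the Stabilizing Condition

Define

$$P=\sigma\,\tau^\top\operatorname{diag}(N)\operatorname{diag}(s)\,\tau,\qquad H=\operatorname{diag}(m)-P .$$

The matrix $P$ is positive semidefinite and entrywise nonnegative, so $H$ is a Z-matrix.

For any Z-matrix $H$, call a vector $a\in[0,\infty]^n$ *feasible* if the principal submatrix of $H+\operatorname{diag}(a)$ on $\{l:a_l<\infty\}$ is positive semidefinite. Increasing entries of $a$ preserves feasibility.

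**Lemma 3.** *In the travel model, $z$ is stabilizing if and only if the vector with entries $a_l=m_l(1/z_l-1)$ is feasible.*

*Proof.* Let $\Delta$ be diagonal with entries $\sqrt{z_l/m_l}$. Cyclically permuting the factors of a product preserves its nonzero eigenvalues. So the left side of (2) equals $\rho(\Delta P\Delta)$, and (2) says that $I-\Delta P\Delta\succeq0$. Indices with $z_l=0$ contribute an identity block. On the other indices, multiplying on both sides by $\Delta^{-1}$ gives $\operatorname{diag}(m_l/z_l)-P=H+\operatorname{diag}(a)$. ∎

### 3.2. Lower Bounds

*Proof of Theorem 1, parts 1 and 2.* Both graph problems can be solved one component at a time. So let $(V,E)$ be a connected simple graph with $\nu\ge2$ vertices and degrees $d_v$.

Create a location for each vertex and each edge, all with $N_i=s_i=1$. Put $\tau_{ii}=1/3$ for every location, and $\tau_{eu}=\tau_{ev}=1/3$ for every edge $e=uv$. All other travel rates are zero. Let $\sigma=3t$, with $t\ge1$ chosen below. Then

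$$m_v=\frac{d_v+1}3\ \ (v\in V),\qquad P_{ll}=t\,m_l\ \ \text{for every location } l .$$

For distinct vertices $u,v$, the entry $P_{uv}$ is $t/3$ if $uv\in E$ and zero otherwise. The high-spread assumption holds because $P_{ll}\ge m_l$. The matrix $A_{\mathbf 1}$ is strongly connected because the graph is connected.

Let $c_v=1$ for vertices and $c_e=\zeta/|E|$ for edges, where $\zeta>0$ is a small constant. Closing all edge locations then costs $\zeta(K-1)$.

*Part 1.* Let the graph be cubic, with independence number $\iota\ge\nu/4$. Choose $t=\max\{1,2K/3\}$, so that

$$(K-1)/3\le K-t\le t/2 .$$

Let $z$ be stabilizing. Put $U=\{v\in V:z_v>1/K\}$, and let $e(U)$ be the number of edges inside $U$. Testing the matrix of Lemma 3 on the indicator vector of $U$, and dividing by $m_v=4/3$, gives

$$\sum_{v\in U}1/z_v\ge t|U|+t\,e(U)/2 .$$

Every vertex outside $U$ pays $K-1$. The cost of $z$ is therefore at least

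$$(K-1)\nu-(K-t)|U|+\tfrac t2e(U)\ \ge\ (K-1)\nu-(K-t)\big(|U|-e(U)\big).\tag{4}$$

Conversely, put $z_v=1/t$ on a maximum independent set and close every other location. The matrix of Lemma 3 is then zero, so this lockdown is stabilizing. Its cost is $L+\zeta(K-1)$, where $L=(K-1)\nu-(K-t)\iota$. Since $t\geq 1$ and $\iota<\nu$, we have $K-1\le L\le(K-1)\nu$.

Take $\zeta=\varepsilon_0=\varepsilon_1/36$, with $\varepsilon_1$ from (F5) chosen rational. A $(1+\varepsilon_0)$-approximate lockdown costs at most $(1+3\varepsilon_0)L$. By (4), its set $U$ satisfies

$$\iota-\big(|U|-e(U)\big)\le\frac{3\varepsilon_0L}{K-t}\le9\varepsilon_0\nu\le\varepsilon_1\iota .$$

Deleting one endpoint of each edge inside $U$ leaves an independent set of size at least $(1-\varepsilon_1)\iota$. Finding such a set is NP-hard by (F5).

*Part 2.* Choose $t=1$ and $K=1+1/\nu$. Let $z$ be stabilizing and put $S=\{v\in V:z_v\le1/K\}$. Each vertex $v\notin S$ has $0\le a_v<m_v/\nu\le1/3$. If an edge $uv$ avoided $S$, the principal minor of $H+\operatorname{diag}(a)$ on $\{u,v\}$ would be $a_ua_v-1/9<0$. So $S$ is a vertex cover, and $z$ costs at least $(K-1)|S|$.

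Conversely, close a minimum vertex cover $S^*$ and all edge locations, and leave the rest unrestricted. The matrix of Lemma 3 is zero, and the cost is $(K-1)(|S^*|+\zeta)$. A $\theta$-approximate lockdown therefore gives $|S|\le\theta(1+\zeta)|S^*|$. ∎

*Proof of Theorem 1, part 3.* Vertices with loops must be removed, and strong components can be treated separately. So take a loopless, strongly connected digraph with adjacency matrix $W$. Let $C=I$, $B^\top=I+(K-1)W$, $\sigma=1$ and $c=s=\mathbf 1$. The high-spread assumption holds.

Suppose $z_v>1/K$ at every vertex of some directed cycle. The principal submatrix of $A_z$ on that cycle has all row sums greater than 1, so (2) fails. Thus, for stabilizing $z$, the set $\{v:z_v\le1/K\}$ meets every cycle, and each of its members pays $K-1$.

Conversely, close a feedback vertex set $S$ and leave the rest unrestricted. The rows of $A_z$ indexed by $S$ vanish. The remaining principal block can be ordered to be triangular with unit diagonal. So (2) holds, at cost $(K-1)|S|$. ∎

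### 3.3. Lockdown Design

By Lemma 3, the lockdown problem with menu costs is a case of the following problem.

**Definition.** In the *diagonal selection problem* we are given a rational $n\times n$ Z-matrix $H$. Each index $l$ has a finite menu $\mathcal A_l$ of levels, each a nonnegative rational or $\infty$, with rational costs $f_l(a)\ge0$. A *choice* is a vector $a\in\prod_l\mathcal A_l$. Assuming that a feasible choice exists, we seek one minimizing $\sum_lf_l(a_l)$.

**Proposition 4.** *Diagonal selection has a deterministic $(4+\varepsilon)$-approximation that runs in time polynomial in the input length and $1/\varepsilon$.*

We may discard a level if a higher level on the same menu costs no more. So we assume that every $f_l$ is increasing. The next lemma removes infinite levels and gives us a small tolerance.

**Lemma 5.** *In polynomial time we can find $\delta>0$, replace $H$ by $H+\delta I$, and replace the level $\infty$ by a finite level above all others, so that the following holds. For every choice $a$, with feasibility understood in the original instance,*

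$$a\text{ feasible}\ \Longrightarrow\ H+\operatorname{diag}(a)\succeq0,\qquad H+\operatorname{diag}(a)+\delta I\succ0\ \Longrightarrow\ a\text{ feasible}.\tag{5}$$

*Proof.* Let $D$ be a common denominator of the entries of $H$ and the finite levels. Let $\Lambda$ be a positive integer at least $\sum_{i,j}|H_{ij}|$ plus the largest finite level. Put $\delta=\frac12(D\Lambda)^{-n}$, and replace $\infty$ by $\Lambda+\Lambda^2/\delta$.

Fix a choice, and let $U$ be the set of indices whose level was originally finite. If the choice is feasible, the new block on $U$ is at least $\delta I$. The block on the complement of $U$ is at least $(\Lambda^2/\delta)I$, and the off-diagonal block has norm at most $\Lambda$. Taking a Schur complement shows that the whole matrix is positive semidefinite.

If the choice is infeasible, the original block on $U$ has an eigenvalue at most $-2\delta$, by (F3). The new block has an eigenvalue at most $-\delta$, so $H+\operatorname{diag}(a)+\delta I$ is not positive definite. ∎

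We work with the modified instance until Proposition 4 is proved. The following lemma supplies the inequalities of our relaxation.

**Lemma 6.** *Let $J$ be a Z-matrix, and let $k>0$ be a vector with $M=J+\operatorname{diag}(k)\succ0$. Put $G=M^{-1}$. Suppose that $x\ge0$ and $0\le\kappa\le k$ satisfy $(J+\operatorname{diag}(\kappa))x=0$. Then every $r\ge0$ with $J+\operatorname{diag}(r)\succeq0$ satisfies*

$$\sum_l x_l^2\,\frac{r_l}{1+G_{ll}r_l}\ \ge\ \sum_l x_l^2\,\kappa_l\Big(1-\frac{\kappa_l}{k_l}\Big).\tag{6}$$

*Proof.* We have $Mx=\operatorname{diag}(k-\kappa)x\ge0$. Put

$$w=(M+\operatorname{diag}(r))^{-1}Mx,\qquad\psi=x-w .$$

By (F1), $w\ge0$ and $G$ is entrywise nonnegative. Also $M\psi=\operatorname{diag}(r)w$, so $\psi=G\operatorname{diag}(r)w$. Keeping only the diagonal term gives $x_l-w_l\ge G_{ll}r_lw_l$, that is, $w_l\le x_l/(1+G_{ll}r_l)$. Therefore

$$\mathcal E:=\psi^\top M\psi+\sum_lr_lw_l^2=\sum_lr_lw_lx_l\le\sum_lx_l^2\frac{r_l}{1+G_{ll}r_l}.\tag{7}$$

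The vector $x=w+\psi$ lies in the kernel of the symmetric matrix $J+\operatorname{diag}(\kappa)$. So the quadratic form of this matrix takes the same value at $w$ and at $\psi$. It follows that

$$0\le w^\top(J+\operatorname{diag}(r))w=\mathcal E-\sum_l\big[(k_l-\kappa_l)\psi_l^2+\kappa_lw_l^2\big].$$

Finally, for each $l$,

$$k_l\big[(k_l-\kappa_l)\psi_l^2+\kappa_lw_l^2\big]-\kappa_l(k_l-\kappa_l)x_l^2=\big((k_l-\kappa_l)\psi_l-\kappa_lw_l\big)^2\ge0 .$$

Hence $\mathcal E$ is at least the right side of (6), and (7) completes the proof. ∎

At $\kappa=k/2$, the right side of (6) is $\frac14\sum_lk_lx_l^2$. This is the source of the factor 4. The next lemma shows that the function on the left side of (6) also governs rounding.

**Lemma 7.** *Let $b$ be a choice. For each $l$, let $R_l\ge0$ be a random variable with a given rational law such that $b_l+R_l\in\mathcal A_l$, and define*

$$T_l(g)=\mathbb E\,\frac{R_l}{1+gR_l}\qquad(g>0).$$

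*Let $k>0$ be a rational vector with $M=H+\operatorname{diag}(b+k)\succ0$, and put $G=M^{-1}$. Suppose that*

$$k_l\le\max\{\delta,\,T_l(G_{ll})\}\quad\text{for all } l.\tag{8}$$

*Then we can find, in deterministic polynomial time, a feasible choice of cost at most $\sum_l\mathbb E f_l(b_l+R_l)$.*

*Proof.* If $k_l\le\delta$, select $a_l=b_l$. This costs at most $\mathbb Ef_l(b_l+R_l)$. Call the other indices *active*.

*Step 1: two levels suffice at each active index.* Fix an active $l$ and write $g=G_{ll}$. By (8), $gk_l\le gT_l(g)<1$. Hence

$$\omega(r)=\frac{r-k_l}{1+g(r-k_l)}$$

is well defined and increasing for $r\ge0$. Moreover,

$$\frac r{1+gr}\le\frac r{1+g(r-k_l)}=k_l+(1-gk_l)\,\omega(r).$$

Taking expectations and using (8) gives $\mathbb E\,\omega(R_l)\ge0$. On the other hand, $\omega(0)<0$.

Consider the points $(\omega(r),f_l(b_l+r))$ with $r\ge0$ and $b_l+r\in\mathcal A_l$. The lower boundary of their convex hull is nondecreasing, because $f_l$ is increasing. Its height at 0 is at most its height at $\mathbb E\,\omega(R_l)$, which is at most $\mathbb Ef_l(b_l+R_l)$.

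The height at 0 is attained on a segment joining two of the points, with $r^-<k_l\le r^+$. Put

$$u_l=k_l-r^->0,\qquad v_l=r^+-k_l\ge0,\qquad f_l^\pm=f_l(b_l+r^\pm),$$

and define, for $h>0$,

$$p_l(h)=\frac{u_l(1+hv_l)}{u_l+v_l},\qquad\phi_l(h)=f_l^-+p_l(h)\,(f_l^+-f_l^-).$$

Then $1-p_l(h)=v_l(1-hu_l)/(u_l+v_l)$. Whenever $hu_l<1$, we thus have

$$p_l(h)\frac{v_l}{1+hv_l}+(1-p_l(h))\frac{-u_l}{1-hu_l}=0.\tag{9}$$

At $h=g$, this identifies $p_l(g)$ as the weight of $r^+$ at abscissa 0. Hence

$$\phi_l(G_{ll})\le\mathbb Ef_l(b_l+R_l).\tag{10}$$

Note that $\phi_l$ is affine and nondecreasing in $h$.

*Step 2: round the active indices one at a time.* We maintain a matrix $\tilde M\succ0$, initially $M$, with inverse $\tilde G$. Define the potential

$$\Phi=\sum_{l\text{ already selected}}f_l(a_l)+\sum_{l\text{ not yet selected}}\phi_l(\tilde G_{ll}).$$

By (10), initially $\Phi\le\sum_l\mathbb Ef_l(b_l+R_l)$.

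Take an unselected index $l$ and write $h=\tilde G_{ll}$. Let $t=v_l$ with probability $\min\{1,p_l(h)\}$, and let $t=-u_l$ otherwise. Add $t$ to $\tilde M_{ll}$ and select $a_l=b_l+k_l+t$, which lies in $\mathcal A_l$.

The outcome $t=-u_l$ has positive probability only if $p_l(h)<1$, which forces $hu_l<1$. So $\tilde M$ stays positive definite, by (F2).

Next, $\mathbb E[t/(1+th)]\ge0$. This follows from (9) if $p_l(h)<1$, and from $t=v_l\ge0$ otherwise. By (F2), no diagonal entry of $\tilde G$ increases in expectation. Since each $\phi_j$ is affine and nondecreasing, the terms of $\Phi$ for the other unselected indices do not increase in expectation. The expected cost selected at $l$ is at most $\phi_l(h)$.

Therefore some outcome of positive probability does not increase $\Phi$. There are at most two outcomes, so we evaluate them and take the better one.

At the end, $\Phi$ is the cost of $a$. The final matrix differs from $H+\operatorname{diag}(a)$ only by the diagonal terms $k_l\le\delta$ at inactive indices. Thus $H+\operatorname{diag}(a)+\delta I\succeq\tilde M\succ0$, and $a$ is feasible by (5). ∎

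We now join the two lemmas. A *fractional choice* $y$ consists of a probability distribution $(y_{l,a})_{a\in\mathcal A_l}$ for each $l$. Its cost is $f(y)=\sum_{l,a}y_{l,a}f_l(a)$. We identify ordinary choices with point masses. We may assume that $1/\varepsilon$ is a positive integer. Put

$$q=4+\varepsilon,\qquad\eta=\varepsilon/9,\qquad\text{so that}\qquad q>4(1+\eta)^2 .$$

**Lemma 8.** *There is a polynomial-time procedure that, given a rational fractional choice $y$, returns one of the following:*

1. *a feasible choice of cost at most $q\,f(y)$;*
2. *a linear inequality that holds for every feasible choice and fails for $y$.*

*The encoding length of the inequality is bounded by a polynomial in the instance length and $1/\varepsilon$, independently of $y$.*

*Proof.* Let $b_l$ be the lowest level in $\mathcal A_l$ with $\sum_{a>b_l}y_{l,a}<1/q$. By minimality, $\sum_{a\ge b_l}y_{l,a}\ge1/q$.

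Let $R_l$ equal $a-b_l$ with probability $q\,y_{l,a}$ for each level $a>b_l$, and let it equal 0 with the remaining probability. The remaining probability is at most $q\,y_{l,b_l}$. Since costs are nonnegative,

$$\sum_l\mathbb Ef_l(b_l+R_l)\le q\,f(y).\tag{11}$$

Define $T_l$ as in Lemma 7. It is nonincreasing in $g$. Put $J=H+\operatorname{diag}(b)$. We maintain a vector $k>0$, with $G=(J+\operatorname{diag}(k))^{-1}$, such that

$$J+\tfrac12\operatorname{diag}(k)\succ0,\qquad T_l(G_{ll})\le(1+\eta)k_l\quad\text{for all } l.\tag{12}$$

Start with every $k_l$ equal to the least integer $k_0$ that exceeds all levels and exceeds $2\sum_{i,j}|H_{ij}|$. Then (12) holds. Now repeat the following step.

If (8) holds, apply Lemma 7 and stop. By (11), this gives the first outcome. Otherwise pick $j$ with $k_j>\max\{\delta,T_j(G_{jj})\}$. Let $k'$ be obtained from $k$ by dividing $k_j$ by $1+\eta$.

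*Case 1: $J+\frac12\operatorname{diag}(k')\succ0$.* Replace $k$ by $k'$. Inversion reverses the order on positive definite matrices, so no $G_{ll}$ decreases and no $T_l(G_{ll})$ increases. Before the update we had $T_j(G_{jj})<k_j=(1+\eta)k_j'$. So (12) persists, and we continue.

*Case 2: $J+\frac12\operatorname{diag}(k')$ is not positive definite.* Keep $k$ and $G$, and put

$$x=\big(J+\tfrac12\operatorname{diag}(k)\big)^{-1}e_j,\qquad\kappa=\frac k2-\frac{e_j}{x_j}.$$

Here $x_j>0$, and $x\ge0$ by (F1). Also $(J+\operatorname{diag}(\kappa))x=e_j-e_j=0$. By (F2), the assumption of this case means that $1/x_j\le(k_j-k_j')/2$. Hence

$$\frac{k_l}{2(1+\eta)}\le\kappa_l\le\frac{k_l}2\quad\text{for all } l.$$

Let $a$ be a feasible choice and put $r_l=\max\{a_l-b_l,0\}$. By (5),

$$J+\operatorname{diag}(r)\succeq H+\operatorname{diag}(a)\succeq0 .$$

Lemma 6 now shows that every feasible choice satisfies the following inequality in the variables $\hat y$:

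$$\sum_lx_l^2\sum_{a>b_l}\frac{a-b_l}{1+G_{ll}(a-b_l)}\,\hat y_{l,a}\ \ge\ \frac1{4(1+\eta)}\sum_lk_lx_l^2 .\tag{13}$$

At $\hat y=y$, the left side equals $\frac1q\sum_lx_l^2T_l(G_{ll})$. By (12), this is at most $\frac{1+\eta}q\sum_lk_lx_l^2$. The sum is positive and $q>4(1+\eta)^2$, so $y$ violates (13). We return this inequality and stop.

Each occurrence of Case 1 divides a coordinate larger than $\delta$ by $1+\eta$. So there are $O(n\varepsilon^{-1}\log(k_0/\delta))$ steps. Every $k_l$ has the form $k_0(1+\eta)^{-i}$ with $i$ polynomially bounded. The inequality (13) is computed from $H$, $b$, $k$ and $j$ using two matrix inversions, which gives the bound on its length. ∎

*Proof of Proposition 4.* Scale the costs to be integers, and let OPT denote the optimum. For an integer $F$, let $Y_F$ be the set of fractional choices that have cost at most $F$ and satisfy every inequality that Lemma 8 can return. This polytope is defined by inequalities of polynomial length. It is nonempty if $F\ge\mathrm{OPT}$.

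Run the ellipsoid method (F4) on $Y_F$. At each query point, first check the probability constraints and the budget, and then call Lemma 8. If the lemma returns an inequality, pass it to the ellipsoid method. If it returns a choice, stop and declare success. That choice costs at most $qF$. If the ellipsoid method outputs a point of $Y_F$, Lemma 8 must return a choice at that point, which is again a success. So each run either succeeds or proves that $F<\mathrm{OPT}$.

The run with $F=-1$ fails, and the run with $F=\sum_l\max_af_l(a)$ succeeds. Bisection finds an integer $F$ such that the run with $F-1$ fails and the run with $F$ succeeds. Then $F\le\mathrm{OPT}$, and the choice found costs at most $(4+\varepsilon)\,\mathrm{OPT}$. ∎

*Proof of Theorem 2.* For menu costs, combine Lemma 3 and Proposition 4.

For the capped cost, let $H$ be the matrix of Section 3.1. In the variables of Lemma 3, the cost at $l$ is $f_l(a)=c_l\min\{a/m_l,K_l-1\}$. If $H\succeq0$, then $z=\mathbf 1$ is optimal.

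Otherwise (F3) gives a number $\lambda_0>0$ of polynomial length such that $H$ has an eigenvalue at most $-\lambda_0$. Every feasible $a$ then has an entry at least $\lambda_0$. So $\mathrm{OPT}\ge\min_lf_l(\lambda_0)>0$. Put

$$a_0=\frac{\varepsilon\min_lf_l(\lambda_0)}{\sum_lc_l/m_l},\qquad\text{so that}\qquad\sum_lf_l(a_0)\le\varepsilon\,\mathrm{OPT}.$$

Let $\mathcal A_l$ consist of $\infty$ and the numbers $a_0(1+\varepsilon)^i$ for $i\ge0$, up to the first one exceeding $m_l(K_l-1)$. These menus have polynomial size.

Round each entry of an optimal $a$ up to its menu. This preserves feasibility, and the new cost at $l$ is at most $(1+\varepsilon)f_l(a_l)+f_l(a_0)$. So the menu optimum is at most $(1+2\varepsilon)\mathrm{OPT}$. Apply Proposition 4 and rescale $\varepsilon$. ∎

**Corollary 9.** *Both problems of Section 2.2 have deterministic $(4+\varepsilon)$-approximations that meet the threshold exactly.*

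*Proof.* Apply Proposition 4 with the menus $\{0,\infty\}$, where level 0 is free and level $\infty$ has the cost of the node. For the first problem take $H=TI-W$, where $W$ is the adjacency matrix. The spectral radius of each principal submatrix of $W$ is its largest eigenvalue. For the second take $H=\mathcal L-TI$, where $\mathcal L$ is the Laplacian. ∎

## 4. Large Caps

The vertex cover reduction uses a cap close to 1. For larger caps, convex relaxation does well.

**Proposition 10.** *In the travel model, suppose that every $K_l\ge K\ge2$. Define*

$$h_l(z)=\begin{cases}K_l-1-K_l^2z/4,&0\le z\le2/K_l,\\ 1/z-1,&2/K_l\le z\le1.\end{cases}$$

*Minimizing $\sum_lc_lh_l(z_l)$ over stabilizing lockdowns is a convex program. Any minimizer has capped cost at most $4(K-1)/(3K-4)$ times the optimum.*

*Proof.* Condition (2) is equivalent to $P^{1/2}\operatorname{diag}(z_l/m_l)P^{1/2}\preceq I$, which is convex in $z$. The linear piece of $h_l$ is the tangent to $1/z-1$ at $2/K_l$. So $h_l$ is convex and is at most $\min\{1/z,K_l\}-1$.

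Put $\theta_l=4(K_l-1)/(3K_l-4)\ge1$, and consider the function

$$\min\{1/z,K_l\}-1-\theta_lh_l(z).$$

It is increasing on $[0,1/K_l]$ and vanishes at $1/K_l$. It is nonpositive on $[2/K_l,1]$, and it is convex on $[1/K_l,2/K_l]$. Hence it is nonpositive on all of $[0,1]$.

Since $\theta_l$ decreases as $K_l$ grows, the capped cost of every lockdown lies between the convex objective and $4(K-1)/(3K-4)$ times that objective. The claim follows. ∎

For $K=10$ this factor is $18/13$.
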